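\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{innermech}{Mechanism}
\newenvironment{mechanism}[1]
  {\renewcommand\theinnermech{#1}\innermech}
  {\endinnermech}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Price of Group Strategyproofness in\\ Facility Location with Double-peaked Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider placing one facility on a line for $n$ agents with \emph{double-peaked preferences}: an agent pays $c>0$ if the facility is at distance exactly $b$ from her, and pays in addition for any deviation from that distance. Filos-Ratsikas, Li, Zhang and Zhang gave a randomized mechanism with approximation ratio $1+b/c$ for the social cost and $\max\{2,1+b/c\}$ for the maximum cost. We ask how far this can be improved by \emph{group strategyproof} mechanisms, under which no coalition can lower the expected cost of all of its members. Let $\Gamma=(n-2)b/(nc+b)$, which is $\Theta(\min\{n,b/c\})$ for $n\ge3$. We give a unanimous group strategyproof mechanism with ratio $1+\Gamma/2$ for the social cost and at most $2$ for the maximum cost. Our main result is that every unanimous group strategyproof mechanism has ratio at least $1+\Gamma/6$ for the social cost. Without unanimity, the social cost ratio is $\Omega(\min\{n,\sqrt{b/c}\})$, and for $b\ge2c$ the larger of the two ratios is $\Omega(\min\{n,(b/c)/\log^2(b/c)\})$. The lower bounds allow randomization and assume neither anonymity nor position invariance.
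\end{abstract}

\section{Introduction}

A planner has to place a \emph{facility} on a line, and asks $n$ self-interested agents where they live. Some facilities are best kept near, but not too near. Filos-Ratsikas, Li, Zhang and Zhang \cite{flzz} modelled this by \emph{double-peaked preferences}: an agent at $x$ has the two peaks $x-b$ and $x+b$, and her cost is a constant $c>0$ plus the distance from the facility to the nearer peak. Their Mechanism M1 tosses a fair coin between the two peaks of the median agent. It is truthful-in-expectation, with approximation ratio $1+b/c$ for the \emph{social cost} and $\max\{2,1+b/c\}$ for the \emph{maximum cost}.

Having two peaks gives an agent something to trade. Suppose that most residents of a street live in one block, and do not mind whether a school goes to its left or to its right. A few residents on either side mind a great deal. Whichever side the planner favors, the other side can approach the block and propose a joint misreport that moves the school, offering the block a slightly better location in return. We study \emph{group strategyproof} mechanisms, which leave no room for such agreements.

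With single-peaked preferences on a line, this requirement is free for the social cost, since the median is both optimal and group strategyproof. We show that with two peaks it forces the approximation ratio to grow without bound as $n$ and $b/c$ grow, even if the mechanism is randomized. For \emph{unanimous} mechanisms, which choose a common peak of all the agents whenever there is one, we determine the excess of the best ratio over $1$ to within a factor of three, for all $n$, $b$ and $c$.

\subsection{Coalitions in facility location}

Moulin \cite{moulin} described the strategyproof rules for single-peaked preferences, and Procaccia and Tennenholtz \cite{pt} began the study of approximation ratios. For double-peaked preferences, it is proved in \cite{flzz} that no \emph{deterministic} mechanism is anonymous, position invariant and \emph{strongly} group strategyproof, where a coalition may include members who merely do not lose. That paper gives no lower bound on the social cost ratio of randomized mechanisms. Cole and Jangir \cite{cj} prove additive lower bounds for randomized mechanisms in a different model, with public locations and private preferred distances. Their manipulations change the preferred distance and are not available here.

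The closest lower bound that we know is due to Tang, Yu and Zhao \cite{tyz}. For distance costs in strictly convex spaces of dimension at least two, they show that translation invariant, randomized, group strategyproof mechanisms have social cost ratio at least $n/2-1$. We use three basic tools that also appear in their work: binding agents into groups, deviations by the coalition of all agents, and the continuity of an agent's cost in her own location. Their argument rests on strict convexity in two dimensions and on exact unanimity. Our costs are not convex, and since $c>0$, a bounded ratio does not imply unanimity.

Our mechanism has two branches, in the spirit of the mechanism of Alon, Feldman, Procaccia and Tennenholtz \cite{afpt} for the circle, which asks whether the agents fit in a semicircle. Its second branch takes a median of interval endpoints, a standard device for costs that are constant on an interval; see Zhou, Zhang, Mei and Li \cite{zzml} for a related model with such costs.

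\subsection{Our results}

Throughout the paper, we write
\[
\Gamma=\frac{(n-2)\,b}{nc+b}.
\]
For $n\ge3$ this lies between $\frac16\min\{n,b/c\}$ and $\min\{n,b/c\}$.

We first present Mechanism \ref{main}. Like M1, it is anonymous and position invariant, and it tosses one fair coin between two points. It is also unanimous and group strategyproof. Its ratio is exactly $1+\Gamma/2\le\min\{n/2,\,1+b/(2c)\}$ for the social cost, and at most $2$ for the maximum cost.

Our main contribution consists of three lower bounds for randomized group strategyproof mechanisms. None of them assumes anonymity or position invariance.
\begin{itemize}
\item A unanimous mechanism has social cost ratio at least $1+\Gamma/6$ (Theorem \ref{unanimous}).
\item For $b\ge2c$, any mechanism whose maximum cost ratio is at most a small constant times $(b/c)/\log^2(b/c)$ has social cost ratio $\Omega(\min\{n,b/c\})$ (Theorem \ref{both}). Hence, for $n\ge b/c$, no group strategyproof mechanism improves the simultaneous guarantee of M1 for the two objectives by more than a factor $O(\log^2(b/c))$.
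\item With no further condition, the social cost ratio is $\Omega(\min\{n,\sqrt{b/c}\})$ (Theorem \ref{general}). This is tight up to a constant when $b/c\ge n^2$. For smaller $b/c$ a gap remains.
\end{itemize}
All three come from one fact, Lemma \ref{merge}: if each of two groups can do only limited harm to the other agents, then their union can do hardly any more. Table \ref{summary} lists the bounds.

The lower bounds also hold for the strong notion of group strategyproofness used in \cite{flzz}. In Section \ref{conclusion} we give an anonymous and position invariant mechanism that satisfies this notion in expectation and has the guarantees of M1. Thus the impossibility theorem of \cite{flzz} does not extend to randomized mechanisms.

\begin{table}[t]
\centering
\caption{Bounds for randomized group strategyproof mechanisms. The upper bounds are attained by Mechanism \ref{main}. The lower bound in the last row assumes $b\ge2c$.}
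\label{summary}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Upper & Lower\\ \hline
Social cost, unanimous mechanisms & $1+\Gamma/2$ & $1+\Gamma/6$\\
Social cost, no further condition & $1+\Gamma/2$ & $\Omega(\min\{n,\sqrt{b/c}\})$\\
Larger of the two ratios & $\max\{2,1+\Gamma/2\}$ & $\Omega(\min\{n,(b/c)/\log^2(b/c)\})$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}

The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. An \emph{instance} is a vector $\mathbf x=\langle x_1,\dots,x_n\rangle\in\mathbb R^n$ of locations. A facility at $y$ costs $c+\bigl||y-x|-b\bigr|$ to an agent at $x$. A \emph{mechanism} $f$ maps each instance to a random point of $\mathbb R$, and may depend on $n$, $b$ and $c$.

The \emph{social cost} of a point is the sum of the agents' costs, and its \emph{maximum cost} is the largest of them. For either objective, the \emph{approximation ratio} of $f$ is the supremum, over all instances, of the expected objective value of the output divided by the optimal value. We denote the two ratios by $r_{\rm SC}$ and $r_{\rm MC}$.

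\begin{definition}
A mechanism is \emph{group strategyproof} if there is no instance on which a nonempty set of agents can change their reports so that the expected cost of each of them strictly decreases. It is \emph{strongly group strategyproof} if they cannot even achieve a strict decrease for one member and no increase for the others.
\end{definition}

A mechanism is \emph{anonymous} if permuting the reports does not change the distribution of the output, and \emph{position invariant} if translating all the reports translates that distribution by the same amount. It is \emph{unanimous} if, whenever some point is a peak of every agent, the output is such a point with probability one. Mechanism M1 is not unanimous in this sense.

Rescaling the line changes no ratio, so \emph{in all lemmas, mechanisms and proofs we take $b=1$}, and $c$ stands for $c/b$. The theorems are stated for general $b$. The \emph{excess} of an agent at $x$ for a facility at $y$ is
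\[
e(y,x)=\bigl||y-x|-1\bigr|=\min\{|y-(x-1)|,\,|y-(x+1)|\}.
\]
It is $1$-Lipschitz in each argument. For a random point $Y$, we write $e(Y,x)$ for the expected excess. The excesses of two agents always add up to at least the smallest distance between a peak of one and a peak of the other.

\section{A group strategyproof mechanism}

For $0\le t\le\frac12$, let $L(y,t)$ be the lottery that picks $y-t$ or $y+t$, each with probability $\frac12$. Let
\[
\rho=\rho(\mathbf x)=\min_y\max_i e(y,x_i),
\]
so that the optimal maximum cost is $c+\rho$. We call $x_i-\frac32$ and $x_i+\frac32$ the \emph{markers} of agent $i$. We continue the numbering of mechanisms from \cite{flzz}.

\begin{mechanism}{M3}\label{main}
Given an instance $\mathbf x$:
\begin{enumerate}
\item If $\rho<\frac12$, let $y$ be the leftmost point with $\max_i e(y,x_i)=\rho$, and output $L(y,\rho)$.
\item If $\rho\ge\frac12$, let $y$ be the $n$th smallest of the $2n$ markers, and output $L(y,\frac12)$.
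\end{enumerate}
\end{mechanism}

The mechanism is clearly anonymous, position invariant and unanimous. Writing $d=|x-y|$, a direct calculation gives
\[
e(L(y,t),x)=
\begin{cases}
1-t & \text{if } d\le t,\\
\max\{t,|d-1|\} & \text{if } d\ge t.
\end{cases}
\]
Consequently
\begin{equation}\label{lottery}
e(L(y,t),x)\ \ge\ \max\bigl\{t,\ \min\{e(y,x),\tfrac12\},\ |x-y|-1\bigr\}.
\end{equation}
In the first branch every truthful agent has expected excess exactly $\rho$. In the second branch, an agent at $x$ has expected excess
\begin{equation}\label{flat}
e(L(y,\tfrac12),x)=\max\{\tfrac12,|x-y|-1\}=\tfrac12\bigl(|y-x+\tfrac32|+|y-x-\tfrac32|\bigr)-1.
\end{equation}

\begin{theorem}
Mechanism \ref{main} is group strategyproof.
\end{theorem}

\begin{proof}
Suppose that on $\mathbf x$ a coalition changes the output from $L(y,t)$ to $L(y',t')$, and that all its members gain.

\textbf{Case 1:} $t<\frac12$. Every member now has expected excess below $t=\rho$. By \eqref{lottery}, $t'<\rho$, and $e(y',x_i)<\rho$ for every member. As $t'<\frac12$, the first branch was used on the reported instance, so $e(y',x_i)\le t'<\rho$ for every non-member too. This contradicts the definition of $\rho$.

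\textbf{Case 2:} $t=t'=\frac12$. By \eqref{flat}, every member satisfies
\begin{equation}\label{gain}
|x_i-y|>\tfrac32\qquad\text{and}\qquad |x_i-y'|<|x_i-y|.
\end{equation}
If $y'>y$, both true markers of every member exceed $y$. The markers that are at most $y$, of which there are at least $n$, then belong to non-members. Hence $y'\le y$, a contradiction. If $y'<y$, the markers that are at least $y$, of which there are at least $n+1$, belong to non-members. Hence $y'\ge y$, again a contradiction.

\textbf{Case 3:} $t=\frac12>t'$. Call agent $i$ \emph{far} if $e(y',x_i)\ge\frac12$. There is a far agent, because $\rho\ge\frac12$. Far agents are members, since non-members have $e(y',x_i)\le t'$. By \eqref{lottery} and \eqref{flat}, far agents satisfy \eqref{gain}. If $y'>y$, both true markers of every far agent exceed $y$. Every other agent has $|x_i-y'|<\frac32$, so her right marker exceeds $y$. Thus at least $n+1$ true markers exceed $y$, contrary to the choice of $y$. If $y'<y$, then in the same way at least $n+1$ true markers are smaller than $y$, which is also impossible.
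\end{proof}

\subsection{Social cost}

\begin{theorem}
The approximation ratio of Mechanism \ref{main} for the social cost is exactly $1+\Gamma/2$.
\end{theorem}

\begin{proof}
Let $y^*$ minimize the social cost, and let $p_i$ be a peak of agent $i$ nearest to $y^*$. Put $e_i=|p_i-y^*|$ and $X=\sum_i e_i$, so that the optimum is $nc+X$. Choose distinct agents $\alpha,\beta$ with $p_\alpha=\min_i p_i$ and $p_\beta=\max_i p_i$. Considering the midpoint of these two peaks gives
\[
2\rho\le p_\beta-p_\alpha\le e_\alpha+e_\beta\le X.
\]
In the first branch, the ratio is therefore at most
\[
\frac{nc+n\rho}{nc+2\rho}=1+\frac{(n-2)\rho}{nc+2\rho}\le1+\frac\Gamma2.
\]

In the second branch, the interval $J=[p_\alpha+\frac12,\,p_\beta-\frac12]$ is nonempty. Let $w$ be the projection of $y^*$ onto $J$. Since $y$ is a median of the markers, \eqref{flat} shows that the total expected excess of $L(y,\frac12)$ is at most that of $L(w,\frac12)$, which is at most $\sum_i\max\{\frac12,|p_i-w|\}$. Agents $\alpha$ and $\beta$ together contribute $p_\beta-p_\alpha\le e_\alpha+e_\beta$ to this sum. Each $p_i$ is within $\frac12$ of its projection onto $J$, and projection is $1$-Lipschitz, so any other agent contributes at most $e_i+\frac12$. The total is at most $X+(n-2)/2$. As $X\ge1$, the ratio is at most $1+\Gamma/2$.

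Equality holds when one agent is at $3$ and the rest are at $0$. The optimum is then $nc+1$, and the output $L(\frac32,\frac12)$ has social cost $nc+n/2$.
\end{proof}

\subsection{Maximum cost}

\begin{theorem}
The approximation ratio of Mechanism \ref{main} for the maximum cost is at most $2$.
\end{theorem}

\begin{proof}
We show that every excess is at most $2\rho$ at both possible outputs. In the first branch this follows from the Lipschitz property. In the second, let $x_{\min}$ and $x_{\max}$ be the extreme locations and let $D=x_{\max}-x_{\min}$.

If $D\le3$, then $y=x_{\max}-\frac32$. Every agent is within distance $2$ of both outputs, and has excess at most $1\le2\rho$.

If $D>3$, then $x_{\min}+\frac32\le y\le x_{\max}-\frac32$. Every agent is within distance $D-1$ of both outputs, and has excess at most $\max\{1,D-2\}=D-2$. This is at most $2\rho$, because the excesses of the two extreme agents always add up to at least $D-2$.
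\end{proof}

\section{Lower bounds}

In this section $f$ is any group strategyproof mechanism with $r_{\rm SC}<\infty$, so that all expectations below are finite. A \emph{group} is a nonempty proper subset of $N$. We write $\langle S:z,\ G:x\rangle$ for the instance in which the agents of $S$ are at $z$ and those of $G$ are at $x$, and similarly for three groups. When the members of a group $S$ share a location, $u_S$ denotes their common expected excess.

Two quantities drive the argument. The first measures how far $f$ is from being unanimous, and the second how much a group can harm the other agents.

\begin{definition}
Let $S$ be a group and $G=N\setminus S$. The \emph{error} $\varepsilon(S)$ is the supremum of
\[
\E\,\bigl|f\langle S:y\pm1,\ G:y\mp1\rangle-y\bigr|
\]
over all $y$ and both signs. The group $S$ is \emph{$\eta$-weak} if $u_G\le\eta$ on every instance $\langle S:x\pm3,\ G:x\rangle$.
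\end{definition}

On the latter instances, the nearest peaks of the two groups are at distance $1$, so
\begin{equation}\label{one}
u_S+u_G\ge1.
\end{equation}
In particular, \emph{a group and its complement cannot both be $\frac16$-weak}. All our lower bounds end by contradicting this.

Conjugating $f$ by a translation or a reflection of the line preserves group strategyproofness, the errors and the weak groups. We may therefore change coordinates freely, although $f$ itself need have no symmetry.

\begin{lemma}\label{base}
Let $S$ be a group.
\begin{enumerate}
\item[(a)] We have $\varepsilon(S)\le r_{\rm MC}\,c$ and $\varepsilon(S)\le r_{\rm SC}\,nc/\min\{|S|,n-|S|\}$. If $f$ is unanimous, then $\varepsilon(S)=0$.
\item[(b)] If $|S|<n/2$, then $S$ is $\eta$-weak for $\eta=(r_{\rm SC}-1)(nc+|S|)/(n-2|S|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On the instances that define $\varepsilon(S)$, the only common peak is $y$, and the two optimal values are $c$ and $nc$. For every point $z$, one of $e(z,y-1)$ and $e(z,y+1)$ equals $|z-y|$. All three claims follow.

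(b) On $\langle S:x\pm3,\ G:x\rangle$ the optimal social cost is at most $nc+|S|$. By \eqref{one}, the mechanism pays at least $nc+|S|+(n-2|S|)u_G$.
\end{proof}

\subsection{Two groups}

We first show that on instances with two locations, the output is almost efficient. In the next two lemmas, $S$ is a group, $G=N\setminus S$ and $\varepsilon\ge\varepsilon(S)$.

\begin{lemma}\label{efficient}
Suppose that the members of $G$ share a location with a peak at $y$, and the members of $S$ share a location with a peak at $p$. Then $u_G+u_S\le|p-y|+2\varepsilon$.
\end{lemma}

\begin{proof}
The group $S$ can report the mirror image in $y$ of the location of $G$, which brings the output within expected distance $\varepsilon$ of $y$. Hence $u_S\le|p-y|+\varepsilon$, and likewise $u_G\le|p-y|+\varepsilon$. If the claim fails, then $u_G-\varepsilon$ and $u_S-\varepsilon$ are both positive and their sum exceeds $|p-y|$. So some point $w$ between $y$ and $p$ has $|w-y|<u_G-\varepsilon$ and $|w-p|<u_S-\varepsilon$. All agents then gain by reporting $\langle S:w+1,\ G:w-1\rangle$.
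\end{proof}

\begin{lemma}\label{pull}
Fix $p$. For $y\le p$, let $Y=f\langle G:y-1,\ S:p+1\rangle$, let $s(y)=e(Y,y-1)$, and let $\widehat Y$ be the projection of $Y$ onto $[y,p]$. Then:
\begin{enumerate}
\item[(a)] $s$ is a continuous function of $y$;
\item[(b)] $\E|Y-\widehat Y|\le2\varepsilon$ and $y+s(y)-2\varepsilon\le\E\widehat Y\le y+s(y)$;
\item[(c)] if $S$ is $\eta$-weak and $p-y\le1$, then $s(y)\le\eta+2\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The group $G$ can report $y'-1$ in place of $y-1$, so $s(y)\le s(y')+|y-y'|$.

(b) Let $\hat z$ be the projection of a point $z$ onto $[y,p]$. We have $e(z,y-1)=z-y$ for $z\ge y$, and $e(z,p+1)=p-z$ for $z\le p$. Hence, for every $z$,
\[
e(z,y-1)+e(z,p+1)\ge p-y+|z-\hat z|,
\qquad
\hat z-y\le e(z,y-1)\le\hat z-y+|z-\hat z|.
\]
Take expectations and apply Lemma \ref{efficient}.

(c) On $\langle G:y-1,\ S:y+2\rangle$ we have $u_S\ge1-\eta$ by \eqref{one}. The group $S$ can report $p+1$ instead. Using Lemma \ref{efficient} for the last step,
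\[
1-\eta\le e(Y,y+2)\le e(Y,p+1)+1-(p-y)\le1+2\varepsilon-s(y).\qedhere
\]
\end{proof}

\subsection{Three groups}

Throughout this subsection, $N$ is partitioned into three groups $A$, $M$ and $Z$, and the numbers $\eta\ge0$ and $\delta>0$ satisfy
\begin{equation}\label{hyp}
A\text{ and }Z\text{ are }\eta\text{-weak},\qquad
\eta+2\delta\le\tfrac16,\qquad
\varepsilon(A),\ \varepsilon(Z),\ \varepsilon(A\cup Z)\le\delta^2.
\end{equation}
Put $\varepsilon=\delta^2$ and $\eta'=\eta+2\varepsilon$. Then $\delta\le\frac1{12}$ and
\begin{equation}\label{slack}
1-6\eta'\ge12\delta-12\delta^2\ge11\delta.
\end{equation}
In particular $\eta'<\frac16$. The following instances formalize the example in the introduction.

\medskip
\noindent\textbf{Flanked instance:} $T_\sigma=\langle A:-1-\sigma,\ M:0,\ Z:1+\sigma\rangle$, for $\delta\le\sigma\le\frac14$.
\medskip

The peaks of $M$ are $\pm1$, and the inner peaks of $A$ and $Z$ are $-\sigma$ and $\sigma$. An instance of this shape, with $\sigma=1$, is used in the impossibility proof of \cite{flzz}, where the middle agent joins a coalition because she is indifferent. Here she has to gain strictly. We will use the inequalities
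\begin{equation}\label{geometry}
u_A+u_Z\ge2\sigma,\qquad
u_M+\min\{u_A,u_Z\}\ge1-\sigma,\qquad
u_A+u_Z+2u_M\ge2.
\end{equation}
The first two come from the distances between peaks. For the third, by symmetry it suffices to consider an output $z\ge0$, where $A$ has excess $z+\sigma$. If $z\le1$, then $Z$ has excess at least $z-\sigma$ and $M$ has excess $1-z$. If $z>1$, then $Z$ has excess at least $1-|z-1-\sigma|\ge2-z-\sigma$.

\begin{lemma}\label{dichotomy}
Assume \eqref{hyp}. On every flanked instance $T_\sigma$, at least one of the following holds:
\[
\mathrm{(I)}\quad u_M\le\eta'+\sigma,
\qquad\qquad
\mathrm{(II)}\quad \max\{u_A,u_Z\}<\tfrac12-\sigma.
\]
\end{lemma}

\begin{proof}
Suppose that both fail. After reflecting the line and exchanging the names of $A$ and $Z$ if necessary, we have $u_A\ge u_Z$. Then, by \eqref{geometry},
\[
u_A\ge\tfrac12-\sigma,\qquad u_M\ge1-u_A,\qquad u_M>\eta'+\sigma.
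\]
We find a common report that benefits every agent in $M\cup A$.

If this coalition reports $y-1$, with $\sigma-1\le y\le-\sigma$, then Lemma \ref{pull} applies with $S=Z$ and $p=\sigma$. The continuous function $-y-s(y)$ is at most $\sigma$ at $y=-\sigma$. At $y=\sigma-1$ it is at least $1-\sigma-\eta$, because $Z$ is $\eta$-weak. Let
\[
a=\min\{u_A+3\varepsilon,\ 1-\sigma-\eta\}.
\]
Since $a\ge\frac12-\sigma\ge\sigma$, there is a $y$ in this range with $-y-s(y)=a$. Fix it, write $s=s(y)$, and let $Y$ and $\widehat Y$ be as in Lemma \ref{pull}. Then $s\le\eta'$ and $-a-2\varepsilon\le\E\widehat Y\le-a$.

\emph{The agents of $M$ gain.} They have a peak at $-1$, and $\widehat Y\ge-1$. Hence
\[
e(Y,0)\le1+\E\widehat Y+2\varepsilon\le1-a+2\varepsilon
=\max\{1-u_A-\varepsilon,\ \eta'+\sigma\}<u_M.
\]

\emph{The agents of $A$ gain.} They have a peak at $-\sigma$. Write $v^+=\max\{v,0\}$. By convexity, $(z+\sigma)^+\le2\sigma(z-y)/(\sigma-y)$ for $z\in[y,\sigma]$. Also $\sigma-y=\sigma+a+s\ge\frac12+s$. Therefore
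\[
\E(\widehat Y+\sigma)^+\le\frac{2\sigma s}{\frac12+s}\le\frac{4\sigma\eta'}{1+2\eta'}.
\]
Using $|v|=-v+2v^+$, we obtain
\begin{align*}
e(Y,-1-\sigma)&\le\E|\widehat Y+\sigma|+2\varepsilon
\le a-\sigma+4\varepsilon+\frac{8\sigma\eta'}{1+2\eta'}\\
&\le u_A+7\varepsilon-\sigma\,\frac{1-6\eta'}{1+2\eta'}.
\end{align*}
By \eqref{slack}, the subtracted term is at least $\delta\cdot11\delta\cdot\frac34>7\varepsilon$. So the agents of $A$ gain as well, contradicting group strategyproofness.
\end{proof}

We can now prove the main lemma.

\begin{lemma}\label{merge}
Assume \eqref{hyp}. Then $A\cup Z$ is $(\eta+8\delta)$-weak.
\end{lemma}

\begin{proof}
\textbf{Step 1: Alternative (I) holds on $T_\delta$.} Whenever (I) holds on $T_\sigma$, \eqref{geometry} gives
\begin{equation}\label{large}
\min\{u_A,u_Z\}\ge1-2\sigma-\eta'\ge\bigl(\tfrac12-\sigma\bigr)+\tfrac1{12}.
\end{equation}
Suppose that (II) holds on $T_\sigma$, and let $\sigma\le\sigma'\le\min\{\frac14,\sigma+\frac1{24}\}$. On $T_{\sigma'}$, the agents of $A\cup Z$ can report their locations in $T_\sigma$. Each of them then has expected excess less than
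\[
\tfrac12-\sigma+(\sigma'-\sigma)\le\bigl(\tfrac12-\sigma'\bigr)+\tfrac1{12}.
\]
By \eqref{large} and group strategyproofness, (I) fails on $T_{\sigma'}$, and so (II) holds there. Thus, if (II) held on $T_\delta$, finitely many such steps would give (II) on $T_{1/4}$. But on that instance $u_A+u_Z\ge\frac12$ by \eqref{geometry}. Hence (I) holds on $T_\delta$, and there
\begin{equation}\label{atdelta}
\min\{u_A,u_Z\}\ge1-\eta-2\delta-2\varepsilon.
\end{equation}

\textbf{Step 2: If $A\cup Z$ were not weak, it could manipulate $T_\delta$.} Let $S=A\cup Z$, let $Y=f\langle M:0,\ S:3\rangle$ and let $h=e(Y,0)$. Since \eqref{hyp} is preserved by changes of coordinates, it suffices to prove $h\le\eta+8\delta$.

By Lemma \ref{pull}(b), with $y=1$ and $p=2$, we have $\E\widehat Y\ge1+h-2\varepsilon$. An agent at $1+\delta$ has a peak at $2+\delta$, so
\[
e(Y,1+\delta)\le2+\delta-\E\widehat Y+2\varepsilon\le1-h+\delta+4\varepsilon.
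\]
Let $W=f\langle M:0,\ S:1+\delta\rangle$. On this instance $S$ can report $3$, and therefore
\begin{equation}\label{inner}
e(W,1+\delta)\le1-h+\delta+4\varepsilon.
\end{equation}

We next show that $W$ serves an agent at $1+\delta$ essentially through her left peak $\delta$. Define
\[
\omega(z)=e(z,0)+e(z,1+\delta)-(1-\delta)\ge0.
\]
Lemma \ref{efficient}, applied to the peaks $1$ and $\delta$, gives $\E\,\omega(W)\le2\varepsilon$. For $z\le1+\delta$ we have $|z-\delta|=e(z,1+\delta)$. For $z>1+\delta$ we have $|z-\delta|\le e(z,1+\delta)+2$ and
\[
\omega(z)=(z-1)+|z-2-\delta|-(1-\delta)\ge2\delta.
\]
In both cases $|z-\delta|\le e(z,1+\delta)+\omega(z)/\delta$. With \eqref{inner} and $\varepsilon=\delta^2$, this gives
\[
\E|W-\delta|\le1-h+3\delta+4\varepsilon.
\]

Now return to $T_\delta$, where $A$ and $Z$ have peaks at $-\delta$ and $\delta$. If both groups report $1+\delta$, the output is $W$, and each of their members has expected excess at most $1-h+5\delta+4\varepsilon$. They cannot all gain, so \eqref{atdelta} implies
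\[
h\le\eta+7\delta+6\delta^2\le\eta+8\delta.\qedhere
\]
\end{proof}

\subsection{Unanimous mechanisms}

\begin{theorem}\label{unanimous}
Every unanimous group strategyproof mechanism has approximation ratio at least $1+\Gamma/6$ for the social cost.
\end{theorem}

\begin{proof}
For $n=2$ there is nothing to prove. Let $n\ge3$ and suppose that $r_{\rm SC}<1+\Gamma/6$. By Lemma \ref{base}, all errors vanish and every single agent is $\eta$-weak, where $\eta=(r_{\rm SC}-1)/\Gamma<\frac16$. Choose $\delta>0$ with $\eta+8n\delta\le\frac16$. Apply Lemma \ref{merge} with $A=\{1,\dots,j\}$ and $Z=\{j+1\}$, for $j=1,\dots,n-2$ in turn. It shows that $\{1,\dots,j+1\}$ is $(\eta+8j\delta)$-weak. So $\{1,\dots,n-1\}$ and $\{n\}$ are both $\frac16$-weak, contradicting \eqref{one}.
\end{proof}

\subsection{Mechanisms that need not be unanimous}

When the errors are positive, each use of Lemma \ref{merge} costs something, so we merge groups along a balanced tree. Split $N$ into two parts whose sizes differ by at most one, and continue recursively. As long as $2^j\le n$, the sets at \emph{depth} $j$ have $\lfloor n/2^j\rfloor$ or $\lceil n/2^j\rceil$ elements, and hence between $n/2^{j+1}$ and $2n/2^j$ elements.

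\begin{lemma}\label{tree}
Let $r=r_{\rm SC}\le\min\{n/200,\ 1/(50c)\}$, and let $k$ be the integer with $100r\le2^k<200r$. Suppose that $\delta_1,\dots,\delta_{k-1}>0$ satisfy $\varepsilon(S)\le\delta_j^2$ for all sets $S$ at depths $j$ and $j+1$. Then $\sum_j\delta_j>\frac1{64}$.
\end{lemma}

\begin{proof}
We have $2^k\le n$. A set $S$ at depth $k$ has at most $n/(50r)\le n/50$ elements. By Lemma \ref{base}(b) it is $\frac1{24}$-weak, since
\[
\frac{r(nc+|S|)}{n-2|S|}\le\frac{1/50+1/50}{24/25}=\frac1{24}.
\]
Suppose that $\sum_j\delta_j\le\frac1{64}$, and put $\eta_j=\frac1{24}+8\sum_{i=j}^{k-1}\delta_i\le\frac16$. For $1\le j<k$, each set at depth $j$ is a group and is the union of two sets at depth $j+1$. Also $\eta_{j+1}+2\delta_j\le\frac16$. By Lemma \ref{merge} and downward induction, the sets at depth $j$ are $\eta_j$-weak. The two sets at depth $1$ are then complementary and $\frac16$-weak, contradicting \eqref{one}.
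\end{proof}

\begin{theorem}\label{both}
Let $b\ge2c$. Every group strategyproof mechanism satisfies
\[
r_{\rm SC}>\min\Bigl\{\frac n{200},\ \frac b{50c}\Bigr\}
\qquad\text{or}\qquad
r_{\rm MC}>\frac{b/c}{\bigl(64\log_2(2b/c)\bigr)^2}.
\]
\end{theorem}

\begin{proof}
Suppose that the first inequality fails. By Lemma \ref{base}(a), we may apply Lemma \ref{tree} with $\delta_j=\sqrt{r_{\rm MC}\,c}$ for all $j$. It gives $(k-1)\sqrt{r_{\rm MC}\,c}>\frac1{64}$. Since $k-1<\log_2(100\,r_{\rm SC})\le\log_2(2/c)$, the second inequality follows.
\end{proof}

\begin{theorem}\label{general}
Every group strategyproof mechanism has approximation ratio at least
\[
\min\Bigl\{\frac n{200},\ \frac{\sqrt{b/c}}{4480}\Bigr\}
\]
for the social cost.
\end{theorem}

\begin{proof}
Suppose that $r=r_{\rm SC}$ is smaller. Since $r\ge1$, we have $c<1$, and so $rc\le r\sqrt c<\frac1{50}$. A set at depth $i\ge1$ and its complement both have at least $n/2^{i+1}$ elements. By Lemma \ref{base}(a), we may therefore apply Lemma \ref{tree} with $\delta_j=\sqrt{2^{j+2}rc}$. But
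\[
\sum_{j=1}^{k-1}\delta_j<\frac{\sqrt{2^{k+1}rc}}{1-2^{-1/2}}<\frac72\cdot20\,r\sqrt c<\frac{70}{4480}=\frac1{64},
\]
a contradiction.
\end{proof}

We have not tried to optimize the constants in the last two theorems.

\section{Other incentive notions and conclusion}\label{conclusion}

\subsection{Strong group strategyproofness}

Our lower bounds apply to strongly group strategyproof mechanisms, but we do not claim that Mechanism \ref{main} is one. A small change to M1 does give such a mechanism.

\begin{mechanism}{M4}\label{strong}
Let $m$ be the $\lceil n/2\rceil$th smallest report. Output $m+U$, where $U$ is uniform on $\{-1,1\}$ with probability $\frac12$, and uniform on $[-1,1]$ otherwise.
\end{mechanism}

\begin{theorem}
Mechanism \ref{strong} is anonymous, position invariant and strongly group strategyproof. Its ratio is at most $1+b/c$ for the social cost, and at most $\max\{2,1+b/c\}$ for the maximum cost.
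\end{theorem}

\begin{proof}
The first two properties are clear. An agent's expected excess is a function of her distance $d$ from $m$. On the intervals $(0,1)$, $(1,2)$ and $(2,\infty)$, its derivative is $1$, $0$ and $1$ under the first distribution of $U$, and $0$, $d-1$ and $1$ under the second. Under the mixture, the function is therefore strictly increasing. A coalition that increases $m$ must contain an agent with $x_i\le m$, and she strictly loses. Decreasing $m$ is symmetric, and if $m$ is unchanged then nobody gains.

Since $U$ is symmetric and $|U|\le1$, we have $\E|m+U-y^*|\le\max\{1,|m-y^*|\}$ for every $y^*$. Some minimizer $y^*$ of the social cost lies in $[m-1,m+1]$, as observed in \cite{flzz}: moving towards this interval lowers the cost of at least half of the agents at unit rate. So the mechanism exceeds the optimum, which is at least $nc$, by at most $n$. A minimizer $y^*$ of the maximum cost satisfies $|m-y^*|\le1+\rho$. So the expected maximum cost is at most $c+1+2\rho\le\max\{2,1+1/c\}(c+\rho)$.
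\end{proof}

Hence, for $n\ge b/c\ge2$, Theorem \ref{both} determines the best simultaneous guarantee for the two objectives up to a factor $O(\log^2(b/c))$ under the strong notion as well.

\subsection{Individual truthfulness}

For comparison, we note that the lower bounds need coalitions. Pick an agent uniformly at random, and output whichever of her two peaks is strictly preferred by more agents, breaking ties to the left. This variant of random dictatorship is truthful, since the chosen agent gets a peak and the others only vote between two points.

Let $X$ be the optimal total excess, let $p$ be a peak of the chosen agent nearest to a fixed optimal point, and let $q$ be her other peak. By the Lipschitz property, the total excess at $p$ is at most $2X$ on average over the chosen agent. An agent who strictly prefers $q$ has excess greater than $1$ at $p$, while an agent who strictly prefers $p$ loses at most $2$ at $q$. So if $q$ wins the vote, the total excess at most triples. The expected total excess is thus at most $6X$. The mechanism is therefore unanimous, and its social cost ratio is at most $6$.

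\subsection{Future work}

The main open question is the social cost ratio of group strategyproof mechanisms under no further condition. For $b\ge c$ and large $n$, we have only shown that it lies between $\Omega(\sqrt{b/c})$ and $1+b/(2c)$. By Theorem \ref{both}, a mechanism with ratio $o(b/c)$ would need a maximum cost ratio that is nearly linear in $b/c$. For unanimous mechanisms, the best coefficient of $\Gamma$ lies between $\frac16$ and $\frac12$, and we do not know its value. Finally, for the maximum cost, a gap remains between the ratio $2$ of Mechanism \ref{main} and the lower bound of $3/2$ from \cite{flzz}.

\end{document}
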